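# Reinforcement Learning with Hidden States Under Ill-Posed Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online policy learning in partially observable Markov decision processes (POMDPs) whose sensors cannot be stably inverted. Most polynomial sample complexity bounds require a revealing condition, which fails when a continuous state is quantized or measured with Gaussian noise. We replace this condition by an arbitrary modulus of continuity $\omega$ and determine the minimax rate for every $\omega$, up to polynomial factors in the problem size. The rate is given by an explicit iteration of $\omega$. In particular, with $A$ actions, polynomially many episodes suffice exactly when $\omega(0)<1$, and the optimal exponent of $1/\varepsilon$ is $2+\log A/\log(1/\omega(0))$. As an application, we show that bounded nonlinear systems of fixed dimension with Gaussian process noise are polynomially learnable through any unknown sensor of finite resolution. For Gaussian sensors, we show that the parametric rate must be multiplied by a power of $\log n$ that grows with the number of actions.

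## 1 Introduction

Controllers rarely see the state of the system they act on. Positions are rounded to a grid, readings carry noise, and clinical conditions are recorded on coarse scales. Reinforcement learning (RL) from such measurements is modeled by POMDPs. Without further structure, it requires a number of episodes exponential in the horizon (Krishnamurthy et al., 2016).

Substantial progress has been made on tractable subclasses. Polynomial bounds are available for revealing POMDPs (Jin et al., 2020; Liu et al., 2022), their extensions with function approximation (Cai et al., 2022), and well-conditioned predictive state representations (Liu et al., 2023; Chen et al., 2023a). Chen et al. (2023b) show that the optimal dependence on the revealing constant $\alpha$ and the accuracy $\varepsilon$ is $1/(\alpha\varepsilon)^2$.

The revealing condition asks that the law of the hidden state be a Lipschitz function of the law of the next few observations. Standard sensors violate it. Gaussian noise suppresses high frequencies, so $\alpha=0$, and a quantizer is not even injective. Linear systems can be handled by special methods (Simchowitz et al., 2020). For nonlinear systems, the guarantees of Kakade et al. (2020) and Mania et al. (2020) assume an observed state, and the latter list partial observation as an open problem.

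Two other approaches avoid inverting the sensor. The first assumes that a short history determines the state (Efroni et al., 2022), which sensor noise prevents. The second assumes that the filter forgets its past and uses finite-memory policies (Kara and Yüksel, 2022). It enumerates windows of observations, so the size of the observation space is raised to the length of the memory.

Two questions therefore remain. How much ill-posedness is compatible with polynomial sample complexity? And what is the optimal rate when the revealing constant is zero? In static problems, the rate is typically a modulus of continuity evaluated at $n^{-1/2}$ (Donoho and Liu, 1991). This would suggest logarithmic rates for severely ill-posed sensors and no consistency for non-injective ones.

We answer both questions and find that RL is much easier than this analogy suggests. We make three contributions. First, we establish an identification result in terms of an *iterated modulus* $\Omega$. A difference between state distributions can stay hidden only by losing mass, and these losses compound over time. Second, we prove that $\Omega(n^{-1/2})$ is the minimax rate for every modulus. The resulting condition for polynomial learnability is a quantitative form of *detectability*, the requirement from control and filtering that unobservable modes decay (van Handel, 2009). Third, we apply the theory to nonparametric nonlinear systems with coarse or Gaussian sensors, and prove lower bounds inside both classes. All proofs are in the supplementary material.

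## 2 Preliminaries

We consider an episodic POMDP with horizon $H$ and $A\ge2$ actions. The state space $\mathcal X$ and observation space $\mathcal Y$ are standard Borel, with $\sigma$-finite reference measures. A model $M$ consists of an initial density $\nu$, transition densities $T_h(x'\mid x,a)$ and sensor densities $O_h(y\mid x)$. We write $T_{h,a}$ and $O_h$ for the corresponding operators on $L^1(\mathcal X)$.

An episode produces $\tau=(y_1,a_1,\dots,a_{H-1},y_H)$. Its return is a known function of $\tau$ with values in $[0,1]$. Policies may use the whole history. We denote the value of a policy by $J_M(\pi)$, the optimal value by $J_M^*$, and an optimal policy by $\pi_M$. A learner interacts with the true model $M^*$ for $n$ episodes and outputs $\hat\pi$, with error
$$\mathrm{Err}_n=\mathbb E\big[J^*_{M^*}-J_{M^*}(\hat\pi)\big].$$

Let $\int\cdot\,d\pi$ integrate over observations and sum over actions, weighted by their probabilities under $\pi$. The law of $\tau$ is then $p_M\,d\pi$, where $p_M$ does not depend on $\pi$. For a signed density $\alpha\in L^1(\mathcal X)$, define
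$$B_h(y,a)\alpha=T_{h,a}\big(O_h(y\mid\cdot)\,\alpha\big),\qquad P_{h,j}\alpha=O_{h+j}B_{h+j-1}\cdots B_h\alpha ,$$
where $B_i$ is evaluated at $(y_i,a_i)$ and $0\le j\le H-h$. Thus $P_{h,j}\alpha$ is the likelihood of the window $(y_h,a_h,\dots,y_{h+j})$ started from $\alpha$. For a function $F$ of this window, let
$$\|F\|=\int\max_{a_h}\int\max_{a_{h+1}}\cdots\int|F|\,dy_{h+j}\cdots dy_h=\max_\pi\int|F|\,d\pi .$$
We will repeatedly use
$$\int\max_a\|B_h(y,a)\alpha\|_1\,dy\le\|\alpha\|_1,\qquad \|P_{h,j}\alpha\|\le\|\alpha\|_1. \tag{2.1}$$
The forward variable $\alpha_h=B_{h-1}\cdots B_1\nu$ satisfies $\int\|\alpha_h\|_1d\pi=1$. Superscripts $M$ and $*$ indicate the model.

## 3 Methodology

Section 3.1 shows how short windows determine the whole future. Section 3.2 turns this into a measure of discrepancy between models, and Section 3.3 gives the learning algorithm.

### 3.1 Identification Results

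A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1$. We allow $\omega(0)>0$. Let $\mathcal M$ be the class of candidate models.

**Assumption 1 (Sensor Modulus).** For every model in $\mathcal M$, every $h<H$, every action $a$ and every signed density $\mu$ with $\|\mu\|_1=1$,
$$\|T_{h,a}\mu\|_1\le\omega\big(\|O_{h+1}T_{h,a}\mu\|_1\big).$$

Every POMDP satisfies Assumption 1 with $\omega\equiv1$. Single-step revealing models satisfy it with $\omega(t)=\min(1,\Lambda t)$. A model whose transitions have Dobrushin coefficient $\gamma$ satisfies it with $\omega(t)=\min\{1,\gamma+(1-\gamma)t\}$, whatever its sensor. In general, a model may keep some information forever and hide other information completely, provided that the hidden part decays.

For $\delta\in(0,1]$, define the *iterated modulus* by
$$m_0=1,\qquad m_j=m_{j-1}\,\omega\!\left(\frac{A^{j/2}\delta}{m_{j-1}}\right),\qquad \Omega(\delta)=\lim_{j\to\infty}m_j. \tag{3.1}$$
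With $\delta^{-2}$ episodes, a window containing $j$ actions can be checked to accuracy $A^{j/2}\delta$. The number $m_j$ bounds the mass of a perturbation that has passed the first $j$ checks.

Let $L(\delta)$ be the first $j\ge0$ with $m_j\le A^{(j+1)/2}\delta$. Writing $L=L(\delta)$, we show in Section A that
$$A^{L/2}\delta\le\Omega(\delta)=m_L\le A^{(L+1)/2}\delta,\qquad \Omega(c\delta)\le c\,\Omega(\delta)\quad(1\le c\le1/\delta). \tag{3.2}$$
In particular, $\delta\le\Omega(\delta)\le1$ and $L(n^{-1/2})\le\log_An$.

**Theorem 3.1 (Identification).** *Under Assumption 1, every model in $\mathcal M$ satisfies, for all $h$, $\alpha\in L^1(\mathcal X)$ and $\delta\in(0,1]$,*
$$\|P_{h,H-h}\alpha\|\le\Omega(\delta)\max\Big\{\|\alpha\|_1,\ \max_{0\le j\le H-h}\frac{\|P_{h,j}\alpha\|}{A^{j/2}\delta}\Big\}.$$

Theorem 3.1 does not recover $\alpha$, which may be unidentified. It controls the effect of $\alpha$ on all future observations under every policy, and this is enough for learning.

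### 3.2 Model Discrepancy

The usual analysis compares models through a linear inverse of the sensor. No such inverse exists here. We instead let a candidate $M$ explain the true windows by any signed density, and penalize the mass of that density. Define
$$\mathcal D_h(\alpha,\alpha')=\sum_{j=0}^{H-h}\frac{\|P^*_{h,j}\alpha-P^M_{h,j}\alpha'\|}{A^{j/2}\delta},\qquad |\alpha|_{M,h}=\inf_{\alpha'\in L^1}\big\{\|\alpha'\|_1+\mathcal D_h(\alpha,\alpha')\big\}.$$
Although the best $\alpha'$ need not be linear in $\alpha$, the function $|\cdot|_{M,h}$ is a seminorm. Set
$$e_1(M,\pi)=1+\mathcal D_1(\nu^*,\nu^M),\qquad e_h(M,\pi)=\int|\alpha_h^*|_{M,h}\,d\pi\quad(h\ge2).$$
Let $\pi^{(h)}$ follow $\pi$ for the first $h-1$ actions and act uniformly afterwards. Write $\mathrm{Hel}^2(M,\pi)=\int(\sqrt{p_M}-\sqrt{p_*})^2d\pi$.

**Theorem 3.2.** *Under Assumption 1, for every $M\in\mathcal M$ and every policy $\pi$,*
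$$\int|p_M-p_*|\,d\pi\le2\sqrt A\,\Omega(\delta)\sum_{h=1}^He_h(M,\pi),\qquad e_h(M,\pi)\le1+\frac{2H}{\delta}\mathrm{Hel}(M,\pi^{(h)}).$$

The discrepancy thus controls the error in value and is itself controlled by exploratory data. The policy enters only through the true forward variable, which allows data from one policy to inform us about another.

### 3.3 Policy Learning

We use optimistic posterior sampling (Zhang, 2022; Agarwal and Zhang, 2022), with uniform actions at the end of each episode as in Liu et al. (2022) and Chen et al. (2023a). The algorithm is theirs up to tuning. The rank $r$ is defined in Assumption 3 below.

> **Algorithm 1: Policy Learning**
>
> 1. **Input** a finite class $\mathcal M$, the modulus $\omega$, the rank $r$ and the budget $n$.
> 2. **Initialize** $\delta=\min\{1,\sqrt{(1+\log|\mathcal M|)/n}\}$, $K=5\sqrt A\,r^2H^2\Omega(\delta)$ and $\lambda=\delta^2/K$.
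> 3. **For** $t=1,\dots,n$:
>    - Draw $M_t$ from $\mu_t(M)\propto e^{\lambda(t-1)J_M^*}\prod_{i<t}p_M(\tau^i)^{1/2}$, or uniformly if all weights vanish.
>    - Draw $h_t$ uniformly from $\{1,\dots,H\}$, run $\pi_{M_t}^{(h_t)}$ and record $\tau^t$.
> 4. **Return** $\pi_{M_t}$ for a uniformly random $t$.

## 4 Theoretical Results

We first bound the error of Algorithm 1, then prove a matching lower bound, and finally evaluate the rate. Two standard assumptions control the size of the problem.

**Assumption 2 (Realizability).** The class $\mathcal M$ is finite and contains $M^*$.

**Assumption 3 (Approximate Rank).** For each $h$, there is a subspace of $L^1(\mathcal X)$ of dimension at most $r$ that is within distance $n^{-1/2}$ of every $T_h^*(\cdot\mid x,a)$.

Infinite classes are handled by covering. Suppose some member of $\mathcal M$ has episode laws within $n^{-2}$ of the true ones in $L^1$, under every policy. The laws of the whole interaction then differ by at most $1/n$. Treating that member as the truth changes $\mathrm{Err}_n$ by at most $3/n$.

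**Theorem 4.1.** *Under Assumptions 1–3, Algorithm 1 satisfies*
$$\mathrm{Err}_n\le25\,r^2H^2\sqrt{A(1+\log|\mathcal M|)}\;\Omega(n^{-1/2}).$$

The bound does not involve the cardinalities of $\mathcal X$ or $\mathcal Y$. It needs no reachability or mixing condition. The next result shows that its dependence on $n$ is optimal for each modulus.

**Theorem 4.2.** *Let $\omega$ be any modulus, $n>A$, $L=L(n^{-1/2})$ and $H>L$. There are a return function and $A^L$ models, with four states, two observations and $r=2$, that satisfy Assumption 1 and have the following property. For every learner, one of these models gives*
$$\mathrm{Err}_n\ge\frac{c}{\sqrt{AL}}\;\Omega(n^{-1/2}),$$
*where $c>0$ is universal.*

With $H=L+1$, the two bounds on this class differ by a factor $O(AL^3\sqrt{\log A})$. Hence $\Omega(n^{-1/2})$ is the optimal rate among guarantees that are polynomial in the horizon.

**Proposition 4.1.** *Fix $A$ and $\omega$, and let $n\to\infty$.*

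*(a) If $\gamma=\omega(0)<1$, put $\kappa=\log A/\log(1/\gamma)$, with $\kappa=0$ when $\gamma=0$. Then*
$$\Omega(n^{-1/2})=n^{-1/(2+\kappa)+o(1)}.$$
*If also $\gamma>0$ and $\omega(t)\le\gamma+\Lambda t$, then $\Omega(n^{-1/2})=O(n^{-1/(2+\kappa)})$.*

*(b) If $\omega(t)=\min\{1,(\Lambda t)^\theta\}$ with $\Lambda\ge1$ and $0<\theta<1$, then $L(n^{-1/2})=O(\log\log n)$ and*
$$\Omega(n^{-1/2})\asymp n^{-1/2}(\log n)^{\frac{\log A}{2\log(1/(1-\theta))}}.$$

*(c) If $\omega(t)\asymp\{\log(1/t)\}^{-s}$ near zero, with $s>0$, then*
$$\Omega(n^{-1/2})=n^{-1/2}\exp\Big\{(1+o(1))\frac{\log A\,\log n}{4s\log\log n}\Big\}.$$

For comparison, a single inversion of the sensor has accuracy $\omega(n^{-1/2})$. This is of order $n^{-\theta/2}$ in (b) and $(\log n)^{-s}$ in (c), and it does not vanish when $\gamma>0$.

**Corollary 4.1.** *Fix $A$ and $\omega$, and consider all POMDPs with $S$ states and $Y$ observations that satisfy Assumption 1. If $\omega(0)<1$, then $\mathrm{poly}(S,Y,H)\,\varepsilon^{-p}$ episodes suffice for error $\varepsilon$ whenever $p>2+\kappa$, and no such bound holds with $p<2+\kappa$. If $\omega(0)=1$, no polynomial bound holds.*

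Thus injectivity, $\omega(0)=0$, is the exact condition for the exponent $2$. Detectability, $\omega(0)<1$, is the exact condition for a finite exponent.

## 5 Application to Nonlinear Systems

We now consider systems on $\mathbb R^d$ of the form
$$x_1=f_0(\zeta_0)+\xi_0,\qquad x_{h+1}=f_h(x_h,a_h,\zeta_h)+\xi_h. \tag{5.1}$$
The $f_h$ are unknown measurable maps into $[-R,R]^d$, with $R\ge1$. The $\zeta_h$ are arbitrary disturbances, $\xi_h\sim N(0,I)$, and all these variables are independent. We assume no smoothness or parametric form. Such a system can remember its past for $e^{cR^2}$ steps, so mixing alone does not give bounds polynomial in $R$.

A sensor has *resolution $D$* if some decoder $\hat x$ satisfies $\mathbb P(|\hat x(y)-x|\le D\mid x)\ge7/8$ for every $x$ within distance $\sqrt{8d}$ of $[-R,R]^d$. This allows quantization, nonlinear distortion, state-dependent noise and occasional arbitrary readings. The learner knows neither the sensor nor the decoder.

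**Theorem 5.1.** *Consider systems (5.1) whose sensors have resolution $D$ and $Y$ possible readings. There are $\kappa\le e^{C_d(1+D^2)}\log A$ and a learner such that, for $n\ge3$,*
$$\mathrm{Err}_n\le C_{d,D,A}\,H^{5/2}\sqrt Y\,(R^2\log n)^{4d}\,n^{-1/(2+\kappa)}.$$
*Conversely, let $d=1$, $Y=2$, $D\ge4$ and $R=D-3$. For some $H=O(\log n)$ and some return function, every learner has worst-case error at least $c_{D,A}\,n^{-1/(2+\kappa')}$, where $\kappa'\ge\frac12e^{(D-3)^2/2}\log A$.*

For fixed $d$, $D$ and $A$, the sample complexity is therefore polynomial in $R$, $Y$, $H$ and $1/\varepsilon$. The degree grows as $e^{\Theta(D^2)}$, and this growth is unavoidable.

**Theorem 5.2.** *Consider systems (5.1) with $y_h=x_h+N(0,\rho I)$, where $\rho>0$ is known. Put $\beta=\log A/\log(1+1/\rho)$. There is a learner such that, for $n\ge3$,*
$$\mathrm{Err}_n\le C_{d,\rho,A}\,H^{5/2}(R^2\log n)^{4d}\,\frac{(\log n)^{\beta}}{\sqrt n}.$$
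*Conversely, let $d=1$, $A\ge A_0(\rho)$, $n\ge n_0(\rho,A)$ and $R=\log n$. For some $H=O(\log\log n)$ and some return function, every learner has worst-case error at least $(\log n)^{\beta/30}/\sqrt n$.*

The logarithmic factor in Proposition 4.1(b) thus appears already in scalar Gaussian systems. In particular, no bound of the form $\mathrm{poly}(A,R,H,\log n)/\sqrt n$ holds at any positive level of sensor noise.

## 6 Discussion

We have determined the minimax rate of policy learning for every modulus of ill-posedness. It is the iterated modulus, and it is polynomial exactly for detectable classes. These include nonlinear systems whose sensors discard information altogether.

Several questions remain. First, our polynomial factors are not optimized, and Chen et al. (2023a) obtain better ones for revealing POMDPs. The exponents in Theorem 5.2 also match only in order. Second, we treat finitely many actions and the error of the final policy, and do not determine cumulative regret. Finally, Algorithm 1 enumerates models and plans exactly, so our guarantees are statistical rather than computational.

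## Supplementary Material

### A Proofs for Section 3

**Properties of the recursion.** Let $\Psi(m,l)=m\,\omega(l/m)$, with $\Psi(0,l)=0$. It is the infimum of $\gamma m+\Lambda l$ over all affine majorants $\gamma+\Lambda t$ of $\omega$, and these have $\gamma,\Lambda\ge0$. Hence $\Psi$ is concave and nondecreasing in both arguments. For nonnegative functions $m$ and $l$,
$$\int\Psi(m,l)\le\Psi\Big(\int m,\int l\Big),\qquad \min(m,l)\le\Psi(m,l)\le m. \tag{A.1}$$
The second statement uses $\omega(t)\ge\min(t,1)$.

The recursion (3.1) reads $m_j=\Psi(m_{j-1},A^{j/2}\delta)$. It is constant from index $L$ on, because $\omega=1$ on $[1,\infty)$. If $L\ge1$, then $m_{L-1}>A^{L/2}\delta$, so (A.1) gives $m_L\ge A^{L/2}\delta$. This also holds for $L=0$. By induction, each $m_j$ is a nonnegative concave function of $\delta\in[0,1]$, and so is $\Omega$. This proves (3.2).

**Proof of Theorem 3.1.** By scaling, suppose the maximum on the right equals one. Fix a policy, let $k=H-h$, and put
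$$s_j=\int\|B_{h+j-1}\cdots B_h\alpha\|_1\,d\pi,\qquad l_j=\int|P_{h,j}\alpha|\,d\pi\le A^{j/2}\delta .$$
By homogeneity, Assumption 1 says $\|T\mu\|_1\le\Psi(\|\mu\|_1,\|OT\mu\|_1)$ for all $\mu$. Apply it to
$$\mu=O_{h+j-1}(y_{h+j-1}\mid\cdot)\,B_{h+j-2}\cdots B_h\alpha,$$
which has $\int\|\mu\|_1d\pi=s_{j-1}$. Integrating and using (A.1) gives $s_j\le\Psi(s_{j-1},l_j)$. Since $s_0\le1$, we obtain $s_j\le m_j$ for all $j\le k$.

In particular $l_k\le s_k\le m_k$. For $j>k$, induction gives $m_j\ge\min(m_{j-1},A^{j/2}\delta)\ge l_k$. Thus $l_k\le\Omega(\delta)$, and maximizing over policies completes the proof. ∎

**Proof of Theorem 3.2.** We adapt the telescoping argument for observable operators (Hsu et al., 2012; Jin et al., 2020). Let $\hat\alpha_1=\nu^M$. For $h\ge2$ and $\eta>0$, choose $\hat\alpha_h$ as a function of the history so that
$$\|\hat\alpha_h\|_1+\mathcal D_h(\alpha_h^*,\hat\alpha_h)\le|\alpha_h^*|_{M,h}+\eta\|\alpha_h^*\|_1 .$$
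Taking the first admissible element of a countable dense subset of $L^1$ containing zero makes this choice measurable. Let $\hat e_h\le e_h+\eta$ be the integral of the left side, with $\hat e_1=e_1$.

Define $G_h=P^M_{h,H-h}\hat\alpha_h$, a function of the full episode. Then $G_1=p_M$, and
$$\int|G_H-p_*|\,d\pi\le\delta\hat e_H\le\Omega(\delta)\hat e_H .$$
Moreover, $G_{h+1}-G_h=P^M_{h+1,H-h-1}\epsilon_h$, where $\epsilon_h=\hat\alpha_{h+1}-B_h^M\hat\alpha_h$. Theorem 3.1 gives
$$\int|G_{h+1}-G_h|\,d\pi\le\Omega(\delta)\int\big\{\|\epsilon_h\|_1+\mathcal D_{h+1}(0,\epsilon_h)\big\}\,d\pi .$$
Since $\alpha^*_{h+1}=B_h^*\alpha_h^*$, the triangle inequality bounds the last integral by
$$\hat e_{h+1}+\int\big\{\|B_h^M\hat\alpha_h\|_1+\mathcal D_{h+1}(B_h^*\alpha_h^*,B_h^M\hat\alpha_h)\big\}\,d\pi\le\hat e_{h+1}+\sqrt A\,\hat e_h .$$
Here we used (2.1), together with the fact that integrating over $(y_h,a_h)$ turns a window of index $j$ at step $h+1$ into one of index $j+1$ at step $h$. Summing over $h$ and letting $\eta\to0$ proves the first inequality.

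For the second, take $\alpha'=\alpha_h^M$, whose mass integrates to one. The quantity
$$\int\|P^*_{h,j}\alpha_h^*-P^M_{h,j}\alpha_h^M\|\,d\pi$$
is the $L^1$ distance between the two laws of the episode up to $y_{h+j}$. These laws are taken under a policy $\pi'$ that follows $\pi$ for $h-1$ actions and then takes the maximizing ones. On these histories, $d\pi'\le A^jd\pi^{(h)}$. The $L^1$ distance is at most twice the Hellinger distance, and marginalization decreases the latter. The quantity is therefore at most $2A^{j/2}\mathrm{Hel}(M,\pi^{(h)})$. Summing over $j$ finishes the proof. This use of Hellinger distance to pay only $A^{j/2}$ follows Chen et al. (2023a). ∎

### B Proof of Theorem 4.1

We need a seminorm version of the decoupling argument of Zhang (2022). Related inequalities appear in Liu et al. (2023) and Chen et al. (2023a).

**Lemma B.1.** *For $i$ in a finite set, let $|\cdot|_i$ be a seminorm on $\mathbb R^r$ and $\sigma_i$ a measure with finite first moment. Put $e(i,i')=\int|u|_i\,\sigma_{i'}(du)$. If $i$ and $i'$ are independent and identically distributed, then*
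$$\mathbb E\,e(i,i)\le r^2\{\mathbb E\,e(i,i')^2\}^{1/2}.$$

*Proof.* By John's theorem, every seminorm on $\mathbb R^r$ is within a factor $\sqrt r$ of a Euclidean seminorm. So there are positive semidefinite $U_i$ and $C_i$ with
$$|U_i^{1/2}u|\le|u|_i\le\sqrt r\,|U_i^{1/2}u|,\qquad |C_i^{1/2}w|\le\int|w^\top u|\,\sigma_i(du)\le\sqrt r\,|C_i^{1/2}w| .$$
Apply the second pair of inequalities to the rows of $U_i^{1/2}$. Using Minkowski's inequality for the lower bound and Cauchy–Schwarz for the upper bound, we get
$$\operatorname{tr}(U_iC_{i'})\le e(i,i')^2\le r^3\operatorname{tr}(U_iC_{i'}).$$
Let $\bar C=\mathbb EC_i$, with pseudo-inverse $\bar C^+$. Almost surely $C_i\preceq\operatorname{tr}(\bar C^+C_i)\bar C$. Hence
$$\mathbb E\,e(i,i)\le r^{3/2}\{\mathbb E\operatorname{tr}(U_i\bar C)\}^{1/2}\{\mathbb E\operatorname{tr}(\bar C^+C_i)\}^{1/2}\le r^2\{\mathbb E\,e(i,i')^2\}^{1/2}.\qquad∎$$

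The theorem is trivial if $\delta=1$, so assume $\delta<1$. Condition on the history before round $t$, and draw $M,M'$ independently from $\mu_t$. Define
$$x_{t,h}^2=\mathbb E\,\mathrm{Hel}^2(M,\pi_{M'}^{(h)}),\qquad x_t^2=\frac1H\sum_hx_{t,h}^2 .$$

For $h\ge2$, the function $\alpha_h^*$ is a nonnegative mixture of transition densities. By Assumption 3, it has a measurable approximation in an $r$-dimensional space with error at most $2\delta\|\alpha_h^*\|_1$. Taking $\alpha'=0$ shows that $|\alpha|_{M,h}\le H\|\alpha\|_1/\delta$. The approximation therefore changes $e_h$ by at most $2H$. Lemma B.1 and Theorem 3.2 give
$$\mathbb E\,e_h(M,\pi_M)\le2H+r^2\Big(1+2H+\frac{2Hx_{t,h}}\delta\Big)\le5r^2H\Big(1+\frac{x_{t,h}}\delta\Big).$$
This also holds for $h=1$, since $e_1$ does not depend on the policy. Values differ by at most half the $L^1$ distance, so
$$\mathbb E\big[J_M^*-J_{M^*}(\pi_M)\big]\le K(1+x_t/\delta). \tag{B.1}$$

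Next let $\Delta_M=J_M^*-J^*_{M^*}\in[-1,1]$ and
$$Z_t=\sum_Me^{\lambda(t-1)\Delta_M}\prod_{i<t}\{p_M(\tau^i)/p_*(\tau^i)\}^{1/2}.$$
Then $Z_1=|\mathcal M|$ and $Z_{n+1}\ge1$. Since $K\ge\delta$, we have $\lambda\le1$. Conditionally on the history,
$$\mathbb E\log\frac{Z_{t+1}}{Z_t}\le\mathbb E\Big[e^{\lambda\Delta_M}\Big(1-\tfrac12\mathrm{Hel}^2(M,\pi_{M'}^{(h_t)})\Big)\Big]-1\le\lambda\,\mathbb E\Delta_M+\lambda^2-\frac{x_t^2}6 .$$
Let $x^2$ be the average of $\mathbb Ex_t^2$ over $t$. Summing the last display and combining it with (B.1) yields
$$\mathrm{Err}_n\le\frac{\delta^2}\lambda+\lambda-\frac{x^2}{6\lambda}+K\Big(1+\frac x\delta\Big)\le K\Big(3+\frac x\delta-\frac{x^2}{6\delta^2}\Big)\le4.5K .$$
The theorem follows from (3.2). ∎

### C Proof of Theorem 4.2

All our lower bounds use combination locks (Krishnamurthy et al., 2016; Chen et al., 2023b), indexed by passwords $v\in\{1,\dots,A\}^L$. Given a reference model $M_0$, let $Q_v(\pi)=\mathbb P_0^\pi(a_{1:L}=v)$.

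**Lemma C.1.** *Suppose $p_v=(1+F_v)p_0$, where $|F_v|\le1/2$ and $A^{-L}\sum_v\mathbb E_0^\pi F_v^2\le1/(64n)$ for every $\pi$. Then for every learner there is a password $v$ with*
$$\mathbb P_v\{Q_v(\hat\pi)\le1.5A^{-L}\}\ge1/5 .$$

*Proof.* We have $\mathbb E_0^\pi F_v=0$ and $-\log(1+F_v)\le-F_v+F_v^2$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)$ for the whole interaction averages at most $1/64$ over $v$. By Pinsker's inequality, the average total variation distance is below $0.09$. Since $\sum_vQ_v(\hat\pi)=1$, at least one third of the passwords satisfy the stated inequality for every $\hat\pi$. The average probability is thus at least $1/3-0.09$. ∎

**Construction.** Let $\delta=n^{-1/2}$. Since $n>A$, we have $L\ge1$. For $j\le L$, put
$$t_j=A^{j/2}\delta/m_{j-1}<1,\qquad w_j=\omega(t_j)-t_j\ge0 .$$
A state is a pair of signs $(s,y)$, and the sensor displays $y$. Initially $s$ has mean $\chi=1/(8\sqrt L)$, and $y$ is an independent fair sign. At step $j\le L$, action $v_j$ leads to $(s',y')$ with probability
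$$\tfrac14\{1+s(w_js'+t_jy')\}.$$
In every other case the next state is uniform. These are valid kernels because $w_j+t_j\le1$, and at each step they span at most two dimensions. The return is $\mathbf 1\{y_{L+1}=1\}$. In $M_0$, all states are uniform.

**The modulus.** Uniform transitions satisfy $\|T\mu\|_1=\|OT\mu\|_1$, so consider action $v_j$ and drop the index $j$. For $\|\mu\|_1=1$, let $u_0=|\sum\mu|$ and $u_1=|\sum s\mu|\le1$. With independent fair signs $S$ and $S'$,
$$\|T\mu\|_1=\mathbb E|u_0+u_1(wS+tS')|,\qquad\|OT\mu\|_1=\max(u_0,tu_1).$$
If $u_0\ge u_1$, the two norms are equal. Otherwise, consider $G(u)=\mathbb E|u+wS+tS'|$. On $[0,t]$ we have $G\le t+w=\omega(t)$. Since $G$ is convex, $\omega$ is concave and $G(1)=1$, we also have $G\le\omega$ on $[t,1]$. Hence
$$\|T\mu\|_1=u_1G(u_0/u_1)\le\Psi(u_1,\|OT\mu\|_1)\le\omega(\|OT\mu\|_1).$$

**The likelihood ratio.** The ratio $p_v/p_0$ is the expectation of
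$$\prod_{j\le L}\big[1+\mathbf 1\{a_j=v_j\}S_j(w_jS_{j+1}+t_jy_{j+1})\big]$$
over independent signs, where $S_1$ has mean $\chi$ and the others are fair. A nonconstant term survives only if it takes the $w$-terms of factors $1,\dots,j-1$, the $t$-term of factor $j$, and nothing afterwards. Therefore
$$F_v=\sum_{j\le L}b_j\mathbf 1\{a_{1:j}=v_{1:j}\}\,y_{j+1},\qquad b_j=\chi t_j\prod_{i<j}w_i=\chi A^{j/2}\delta\prod_{i<j}\Big(1-\frac{A^{i/2}\delta}{m_i}\Big).$$
By (3.2), $A^{L/2}\delta\le m_i\le1$. It follows that $\sum_jb_j\le1/2$ and
$$b_L\ge\chi A^{L/2}\delta\prod_{k\ge1}(1-2^{-k/2})\ge\frac{c\,\Omega(\delta)}{\sqrt{AL}} .$$

The summands of $F_v$ are martingale differences under $M_0$. The average of $\mathbb E_0^\pi F_v^2$ is thus $\sum_jb_j^2A^{-j}\le1/(64n)$, and Lemma C.1 applies. Finally, $J_v(\pi)=\frac12+\frac12b_LQ_v(\pi)$. For some $v$, the learner therefore loses at least $b_L/8$ with probability at least $1/5$. ∎

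### D Proofs of Proposition 4.1 and Corollary 4.1

**Part (a).** If $\omega(t)\le\gamma'+\Lambda t$ with $0<\gamma'<1$, then $m_j\le\gamma'm_{j-1}+\Lambda A^{j/2}\delta$. Hence $\Omega(\delta)\le\gamma'^k+4\Lambda A^{k/2}\delta$ for every $k$. Balancing the two terms gives $O(\delta^{2/(2+\kappa')})$, where $\kappa'=\log A/\log(1/\gamma')$. By continuity, such a majorant exists for every $\gamma'\in(\gamma,1)$.

Conversely, $m_k\ge\gamma^k$, so (A.1) gives $\Omega(\delta)\ge\min(\gamma^k,A^{k/2}\delta)$. Balancing proves the lower bound when $\gamma>0$. When $\gamma=0$, use $\Omega(\delta)\ge\delta$.

**Parts (b) and (c).** Put $a=\frac12\log A$ and $u_j=\log\{m_j/(A^{(j+1)/2}\delta)\}$. Then $L$ is the first index with $u_j\le0$, and
$$u_0=\log(1/\delta)-a,\qquad u_j=u_{j-1}+\log\omega(e^{-u_{j-1}})-a .$$
By (3.2), $\Omega(\delta)\asymp A^{L/2}\delta$, so it suffices to find $L$.

In (b), $\Lambda$ only rescales $\delta$ in (3.1), so take $\Lambda=1$. For $j\le L$,
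$$u_j+a/\theta=(1-\theta)^j(u_0+a/\theta).$$
Thus $L=\log u_0/\log\{1/(1-\theta)\}+O(1)$.

In (c), each decrement is $(s+o(1))\log u_0$ while $u_j\ge u_0/\log^2u_0$. Every later decrement is at least $a$. Thus $L=(1+o(1))u_0/(s\log u_0)$. ∎

**Proof of Corollary 4.1.** We may take $r=S$. Choose one admissible model from each occupied cell of a fine parameter grid. This gives an $n^{-2}$-cover with $\log|\mathcal M|=O\{HS(SA+Y)\log(nHSY)\}$, and Theorem 4.1 and Proposition 4.1(a) give the upper bound. For the lower bounds, apply Theorem 4.2 with $H=\lceil\log_An\rceil+1$. If $\omega(0)=1$, then $\Omega\equiv1$, so the error is at least $c/\sqrt{AH}$ with exponentially many episodes. ∎

### E Proofs for Section 5

#### E.1 Rank and covering

Let $\varphi_z$ be the $N(z,I)$ density. Every transition density in (5.1) is a mixture of the $\varphi_z$ with $z\in[-R,R]^d$. That Gaussian noise induces linear structure was also used by Ren et al. (2022). We may assume $n\ge H$, since the upper bounds are otherwise trivial. Set $\eta=n^{-3}/(30A)$.

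Restrict $\varphi_z$ to a fixed cube of radius $R+O(\sqrt{\log n})$. Replace the exponential by its Taylor polynomial of degree $O(R^2+\log n)$ in $|x-z|^2/2$. With suitable constants, this gives $\hat\varphi_z$ with $\|\hat\varphi_z-\varphi_z\|_1\le\eta$. All these functions lie in one space $V$ of dimension $r=O(R^2\log n)^d$, so Assumption 3 holds.

For $x$ in that cube, the sensor densities are within $\eta$ of a fixed space of dimension $q$. We have $q=Y$ in Theorem 5.1. In Theorem 5.2, the same construction gives $q=O(R^2\log n)^d$.

Add a dummy transition at step $H$, and consider the kernels
$$k_h(z,a)=\int\varphi_z(x)\,O_h(\cdot\mid x)\,T_h(\cdot\mid x,a)\,dx\in L^1(\mathcal Y\times\mathcal X),$$
with norm $\sup_{z,a}\|\cdot\|_1$. Replacing the three factors by their approximations changes $k_h$ by at most $7\eta$. It also places $k_h$ in a fixed space of dimension $Ar^2q$. Likewise, $\nu$ is within $\eta$ of $V$. By a volume argument, a maximal $15\eta$-separated family of tuples $(\nu,k_1,\dots,k_H)$ from the class has
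$$\log|\mathcal M|\le2HAr^2q\log(5/\eta).$$

For two systems whose tuples are within $15\eta$, write
$$\alpha_{h+1}-\alpha'_{h+1}=B_h(\alpha_h-\alpha_h')+(B_h-B_h')\alpha_h' .$$
Since $\alpha_h'$ is a mixture of the $\varphi_z$, (2.1) shows that their episode laws differ by at most $15\eta(1+AH)\le n^{-2}$. Once Assumption 1 is verified, Theorem 4.1 therefore gives
$$\mathrm{Err}_n\le C\,H^{5/2}r^3\sqrt{q\log n}\;\Omega(n^{-1/2}). \tag{E.1}$$

#### E.2 Proof of Theorem 5.1

**Upper bound.** Let $x\sim\varphi_z$ and $D'=D+\sqrt{8d}$. By Markov's inequality and the definition of resolution, $|\hat x(y)-z|\le D'$ with probability at least $3/4$.

Let $u_y$ be the uniform density on the unit ball about $\hat x(y)$. On this event $\varphi_z\ge c\,u_y$, where $c=c_de^{-(D'+1)^2/2}\in(0,1)$. Define $\mathcal Kg=c\sum_yg(y)u_y$. Then
$$\|\varphi_z-\mathcal KO\varphi_z\|_1\le\mathbb E\|\varphi_z-c\,u_y\|_1\le\tfrac34(1-c)+\tfrac14(1+c)=1-c/2 .$$
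Taking signed mixtures over $z$ gives
$$\|T\mu\|_1\le(1-c/2)\|\mu\|_1+c\,\|OT\mu\|_1 .$$
So Assumption 1 holds with $\omega(t)=\min(1,1-c/2+ct)$, for which $\kappa\le2\log A/c$. Apply (E.1) and Proposition 4.1(a).

**Lower bound.** Let $x_1$ be centered at $R$ times a sign of mean $1/8$. At step $j\le L$, center the next state at $R\operatorname{sign}(x_j)$ if $a_j=v_j$, and at $R$ times a fair sign otherwise. The reference model always uses a fair sign. The sensor is constant except that $y_{L+1}=\operatorname{sign}(x_{L+1})$, and the return is $\mathbf 1\{y_{L+1}=1\}$. The decoder $\hat x\equiv0$ has resolution $D$.

With $\gamma=\mathbb P(|N(0,1)|\le R)$, we have
$$F_v=\tfrac18\gamma^{L+1}\mathbf 1\{a_{1:L}=v\}\,y_{L+1}.$$
Take the smallest $L\ge1$ with $\gamma^{2L}A^{-L}\le1/n$. As in Section C, Lemma C.1 gives an error of order $\gamma^L\asymp n^{-1/(2+\kappa')}$, where $\kappa'=\log A/\log(1/\gamma)$. Finally, $\log(1/\gamma)\le2e^{-R^2/2}$ for $R\ge1$. ∎

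#### E.3 Upper bound in Theorem 5.2

We use the classical fact that Gaussian-smoothed densities can be deconvolved at a polynomial rate (Pensky and Vidakovic, 1999), and prove the form we need. Let $\psi$ be smooth and even, equal to one on the unit ball, and supported in the ball of radius $1.2$. For $W\ge1$, let $k$ have Fourier transform $\psi(u/W)e^{\rho|u|^2/2}$.

Cauchy–Schwarz and Plancherel give $\|g\|_1\le C_d\max_{|\iota|\le d}\|\partial^\iota\hat g\|_2$. Applying this to $\hat k$ and to $\{1-\psi(u/W)\}e^{-|u|^2/2}$ yields
$$\|k\|_1\le Ce^{0.8\rho W^2},\qquad\|\varphi_z-k*O\varphi_z\|_1\le Ce^{-0.4W^2}.$$
For $\|\mu\|_1=1$, it follows that
$$\|T\mu\|_1\le C\big(e^{-0.4W^2}+e^{0.8\rho W^2}\|OT\mu\|_1\big).$$
Optimizing over $W$ gives the modulus of Proposition 4.1(b) with $\theta=1/(1+2\rho)$. Since $1/(1-\theta)\ge(1+1/\rho)^{1/2}$, the exponent of $\log n$ there is at most $\beta$. Now apply (E.1). ∎

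#### E.4 Lower bound in Theorem 5.2

Constants here depend only on $\rho$, and $n$ is large. We need functions $w_j$ that write a signal into the state and functions $u_j$ that read it. Both must be nearly invisible to the sensor. Otherwise the password could be learned in pieces, from the front or from the back.

**Writing and reading functions.** Let $\mathbb G$ be the law of $z\sim N(0,1+\rho)$, $x=z+N(0,1)$ and $y=x+N(0,\rho)$. Let $\mathbb P_0$ have density proportional to $\cosh z$ with respect to $\mathbb G$. Put
$$\vartheta=\frac{1+\rho}{2+\rho},\quad g=\frac\rho{2+\rho},\quad L=\Big\lfloor\frac{\log\log n}{4\log(1/g)}\Big\rfloor,\quad E=\tfrac12\log n+\sqrt{\log n},\quad b_j=E(1-g)g^{j-1}.$$
These satisfy $b_1+\dots+b_j+\rho b_j/2=E$ and $Eg^L\ge\frac12(\log n)^{3/4}$. Let $k_j=\sqrt{2b_j/\vartheta}$ and $W=C_1\sqrt{\log n}$, and define
$$w_j(z)=\frac{\sin(k_jz)}{\cosh z},\qquad u_j(x)=\frac{\sin\{(k_j+W)\vartheta x\}}{\cosh(\vartheta x)},\qquad c_j=e^{-b_j-\pi W/2}.$$
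We claim that for suitable constants $C_1$ and $C_2\ge1$, all $j\le L$ and all $y$,
$$|\mathbb E_0[w_j\mid y]|\le e^{-(1+\rho/2)b_j},\qquad|\mathbb E_0[u_j\mid y]|\le1/n, \tag{E.2}$$
$$|\mathbb E_0[w_ju_j\mid y]|\le C_2c_j,\qquad\mathbb E_0[w_ju_j]\ge c_j/C_2 . \tag{E.3}$$

Because $\cosh\ge1$, we have $|\mathbb E_0[F\mid y]|\le|\mathbb E_{\mathbb G}[F\cosh z\mid y]|$ for bounded $F$. Under $\mathbb G$, the law of $z$ given $y$ is Gaussian with variance $(1+\rho)/2$. This proves the first bound in (E.2).

Also $z\mid x\sim N(\vartheta x,\vartheta)$, so $\mathbb E_{\mathbb G}[\cosh z\mid x]=e^{\vartheta/2}\cosh(\vartheta x)$. This cancels the denominator of $u_j$. Since $x$ given $y$ is Gaussian with a fixed positive variance, $|\mathbb E_0[u_j\mid y]|\le2e^{-cW^2}$. This is at most $1/n$ for large $C_1$.

For (E.3), let $X=\vartheta x$. Conditionally on $y$ or unconditionally, integrating out $z$ gives
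$$\mathbb E_{\mathbb G}[w_ju_j\cosh z]=\tfrac12e^{-b_j}\operatorname{Re}\{I(W)-I(W+2k_j)\},\qquad I(t)=\int\frac{f(X)e^{itX}}{\cosh X}\,dX,$$
where $f$ is the corresponding Gaussian density of $X$. Shifting the contour to $\operatorname{Im}X=\pi$ crosses one pole and gives
$$I(t)=2\pi f(i\pi/2)\,e^{-\pi t/2}+O(e^{-\pi t}).$$
Both $|f(i\pi/2)|$ and the implied constant are bounded uniformly in the mean of $f$. In the unconditional case the mean is zero, so $f(i\pi/2)$ is a positive constant. Since $W$ and $\min_{j\le L}k_j$ tend to infinity, (E.3) follows.

**The models.** Let $z_h$ denote the center of $x_h$, with $z_1=0$ and $H=L+2$. In $M_0$, the triples $(z_h,x_h,y_h)$ for $2\le h\le L+1$ are independent with law $\mathbb P_0$, and $z_{L+2}$ is a fair sign. In $M_v$, the conditional law of $z_{j+1}$ is multiplied by
$$1+\mathbf 1\{a_j=v_j\}\,u_{j-1}(x_j)\,w_j(z_{j+1})\quad(j\le L),\qquad 1+u_L(x_{L+1})\,z_{L+2}\quad(j=L+1).$$
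Here $u_0\equiv\chi\in(0,1]$. These are valid kernels because $w_j$ is odd and $|u_j|,|w_j|\le1$. Any such kernel can be realized using the disturbance in (5.1). The return is $\mathbf 1\{y_{L+2}>0\}$.

Choose $\chi$ so that
$$\varepsilon:=\chi\prod_{j\le L}(C_2c_j)=\frac{A^{L/2}}{16\sqrt n}.$$
This is possible because $\prod_jc_j=\exp(-E+Eg^L-L\pi W/2)$, and $Eg^L$ dominates $\sqrt{\log n}+LW+L\log A$.

**The likelihood ratio.** The ratio $p_v/p_0$ is the conditional expectation of the product of the $L+1$ factors, given the observations. Expand it over subsets $S\subseteq\{1,\dots,L+1\}$. Each term factors over the independent triples, and the nonempty subsets fall into three cases.

- If $j\notin S$ and $j+1\in S$ for some $1\le j\le L$, the term contains $\mathbb E_0[u_j\mid y_{j+1}]$. Its magnitude is at most $1/n\le e^{-E}$.
- If $S=\{1,\dots,j\}$ with $j\le L$, its magnitude is at most $e^{-(1+\rho/2)b_j}\prod_{i<j}(C_2c_i)\le e^{-E}$.
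- If $S$ is the full set, its magnitude is at most $\varepsilon\mathbf 1\{a_{1:L}=v\}$.

The first two cases contribute at most $2^{L+1}e^{-E}=o(n^{-1/2})$ in total. The hypotheses of Lemma C.1 therefore hold.

By (E.3) and $\mathbb E_0[z_{L+2}\mathbf 1\{y_{L+2}>0\}]>0$, playing $v$ has value at least $\frac12+cC_2^{-2L}\varepsilon-o(n^{-1/2})$. A policy with $Q_v\le1.5A^{-L}$ has value at most $\frac12+1.5A^{-L}\varepsilon+o(n^{-1/2})$. For $A\ge(2C_2)^{12}$, Lemma C.1 thus gives
$$\mathrm{Err}_n\ge\frac{2A^{L/3}}{\sqrt n}\ge\frac{2(\log n)^{\beta/30}}{\sqrt n},$$
where we used $\log(1/g)\le2\log(1+1/\rho)$.

Finally, clip each $z_h$ to $[-\log n,\log n]$. This places the models in the class (5.1). By Gaussian tail bounds, it changes each episode law by $o(n^{-2})$, and hence the error by $o(1/n)$. ∎

## References

Agarwal, A. and Zhang, T. (2022), "Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity," *NeurIPS*.

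Cai, Q., Yang, Z., and Wang, Z. (2022), "Reinforcement learning from partial observation: Linear function approximation with provable sample efficiency," *ICML*.

Chen, F., Bai, Y., and Mei, S. (2023a), "Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms," *ICLR*.

Chen, F., Wang, H., Xiong, C., Mei, S., and Bai, Y. (2023b), "Lower bounds for learning in revealing POMDPs," *ICML*.

Donoho, D. L. and Liu, R. C. (1991), "Geometrizing rates of convergence, II," *Annals of Statistics*, 19.

Efroni, Y., Jin, C., Krishnamurthy, A., and Miryoosefi, S. (2022), "Provable reinforcement learning with a short-term memory," *ICML*.

Hsu, D., Kakade, S., and Zhang, T. (2012), "A spectral algorithm for learning hidden Markov models," *Journal of Computer and System Sciences*, 78.

Jin, C., Kakade, S., Krishnamurthy, A., and Liu, Q. (2020), "Sample-efficient reinforcement learning of undercomplete POMDPs," *NeurIPS*.

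Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. (2020), "Information theoretic regret bounds for online nonlinear control," *NeurIPS*.

Kara, A. D. and Yüksel, S. (2022), "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *Journal of Machine Learning Research*, 23.

Krishnamurthy, A., Agarwal, A., and Langford, J. (2016), "PAC reinforcement learning with rich observations," *NeurIPS*.

Liu, Q., Chung, A., Szepesvári, C., and Jin, C. (2022), "When is partially observable reinforcement learning not scary?" *COLT*.

Liu, Q., Netrapalli, P., Szepesvári, C., and Jin, C. (2023), "Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making," *STOC*.

Mania, H., Jordan, M. I., and Recht, B. (2020), "Active learning for nonlinear system identification with guarantees," arXiv:2006.10277.

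Pensky, M. and Vidakovic, B. (1999), "Adaptive wavelet estimator for nonparametric density deconvolution," *Annals of Statistics*, 27.

Ren, T., Zhang, T., Szepesvári, C., and Dai, B. (2022), "A free lunch from the noise: Provable and practical exploration for representation learning," *UAI*.

Simchowitz, M., Singh, K., and Hazan, E. (2020), "Improper learning for non-stochastic control," *COLT*.

van Handel, R. (2009), "Observability and nonlinear filtering," *Probability Theory and Related Fields*, 145.

Zhang, T. (2022), "Feel-good Thompson sampling for contextual bandits and reinforcement learning," *SIAM Journal on Mathematics of Data Science*, 4.
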